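# Online Multiple Kernel Learning with Few Updates: Algorithms and Nearly Tight Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Hoi and Yang proposed to learn a combination of $m$ kernel classifiers online while updating only one of them per round. Their mistake bounds for this approach contain a factor $m$. We ask whether that factor is necessary for a learner that may store examples, but may change only $b$ terms of its combined classifier after each mistake. For *deterministic* learners it is necessary: at margin $1/R$, the optimal mistake bound is $mR^2/b$ up to a factor $O(\ln m)$. For *stochastic* learners, the optimal bound over $T\ge R^4$ rounds is $R^2(1+\min\{m,\ln T\}/b)$, up to factors polylogarithmic in $m$ and $R$. A single update per mistake therefore comes within logarithmic factors of updating every classifier. If the classifier has an offset, this holds even when the examples depend on the learner's earlier predictions. All upper bounds extend to non-separable data.

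**Keywords:** Online learning, Multiple kernels, Mistake bounds, Adaptive adversaries

## 1 Introduction

*Online Multiple Kernel Learning* (OMKL) was introduced by Jin, Hoi and Yang [15]. In the version that combines real-valued outputs (OMKL-O), the learner predicts with a weighted sum of $m$ kernel classifiers and competes with the best convex combination of the kernels. Suppose that some combination has a classifier of norm $R$ and total hinge loss $L$. Updating all $m$ classifiers after each mistake then gives $O(L+R^2\ln m)$ mistakes [15, Theorem 8].

The same paper proposes a *single update approach*, which changes only one randomly chosen classifier. Its guarantees are much weaker. The bound against the best single kernel is multiplied by at least $m$ [15, Theorem 6]. The bound against the best combination exceeds $L$ by at least $mR\sqrt{2T\ln m}$ [15, Theorem 10]. These results do not tell us whether the factor $m$ is the price of changing one classifier at a time, or whether choosing that classifier at random helps at all.

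We answer both questions. We limit the number of classifiers changed after a mistake, and we let the learner use stored examples to decide on the change. Every deterministic single update learner can be forced to make $m\lfloor R^2\rfloor$ mistakes, even when one kernel separates the data. In contrast, a stochastic single update learner makes only

$$O\big(R^2\,\ln m\,\ln T\,\ln^3(R\ln m)\big)$$

mistakes whenever some combination separates the data. We also show that the factor $\ln T$ cannot be removed.

The stochastic algorithms rest on two ideas. First, the learner keeps a dense reference classifier whose squared displacement over any time interval is bounded by the growth of its own objective. A sparse sample can then follow it with few changes per step. Second, an adversary who watches the predictions gradually finds examples on which the sample is biased. The learner tracks the bias that has been exposed and cancels it with small additional samples.

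Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 treats deterministic learners. Section 5 gives the stochastic algorithms and the lower bound that they nearly attain. Section 6 lists open questions, and the Appendix contains the remaining proofs.

## 2 Related Work

Our problem draws on *online learning with multiple kernels* and on *sampling from a changing object*. We take these in turn.

Without a limit on updates, bounds of order $L+R^2\ln m$ follow from [15] or from group-norm regularization [16]. For one-dimensional kernels they are bounds of the Winnow type [19]. Stochastic updates were studied further in [14], and with a budget of support vectors in [20]. Li and Liao [18] evaluate only one hypothesis per round. The guarantees in [14, 18, 20] are relative to the best single kernel. Afkanpour et al. [1] sample kernels to speed up batch optimization. Lazy algorithms for expert advice [10, 17] rarely switch experts, but one expert cannot reproduce the sign of a combination of experts.

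Approximating a combination by a random sample is Maurey's method [21]. Hanneke et al. [11] obtain online learners that predict with sparse votes. Our concern is how many terms change over time. We use dyadic layers, as in [4, 9], and sample differences of iterates, as in [5]. The closest construction is that of the difference estimators of Woodruff and Zhou [24]. Lemma 1 below is a standard argument for totally corrective algorithms [22, 23].

General reductions from adaptive to oblivious adversaries lose the square root of the number of adaptive steps [3, 13], which here would be a factor of about $R$. We avoid this loss by cancelling the exposed bias. Our estimate of that bias is modelled on private multiplicative weights [12]. Its analysis combines Csiszár's large deviation bound for convex sets [7] with the description-length argument of [8].

We know of no earlier single update mistake bound against kernel combinations that is polylogarithmic in $m$.

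## 3 Online Multiple Kernel Learning with Few Updates

Let $\kappa_1,\dots,\kappa_m$ be kernels on $\mathcal X$ with $m\ge2$ and $\kappa_i(x,x)\le1$, and let $\mathcal H_i$ be their reproducing kernel Hilbert spaces. The learner holds an offset $h_0\in\mathbb R$ and classifiers $h_i\in\mathcal H_i$, all initially zero. In round $t=1,\dots,T$ it receives $x_t$, predicts

$$\hat y_t=\operatorname{sign}\Big(h_0+\sum_{i=1}^m h_i(x_t)\Big),\qquad \operatorname{sign}(0)=+1,$$

and receives $y_t\in\{-1,+1\}$. The horizon $T$ is known.

For $1\le b\le m$, a **$b$-update learner** may replace at most $b$ of the terms $h_0,\dots,h_m$ after a mistake, and none after a correct prediction. Its memory and computation are not restricted. Combination weights are absorbed into the $h_i$, so changing a weight counts as an update. Apart from the treatment of ties, Algorithms 5 and 6 of [15] are of this form, with $b=m$ and $b=1$ respectively.

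An adversary is *oblivious* if it fixes the examples in advance. It is *adaptive* if it chooses $(x_t,y_t)$, possibly at random, after seeing $\hat y_1,\dots,\hat y_{t-1}$. We use the following notation.

- $M$ is the number of mistakes.
- For $f=(f_1,\dots,f_m)\in\prod_i\mathcal H_i$, we write $f(x)=\sum_i f_i(x)$ and $\|f\|=\sum_i\|f_i\|$. Thus $|f(x)|\le\|f\|$.
- $\ell(z,y)=\max(0,1-yz)$ and $L(f)=\sum_{t=1}^T\ell(f(x_t),y_t)$.
- A sequence is *$R$-separable* if $L(f)=0$ for some $f$ with $\|f\|\le R$. These $f$ are the comparators of [15, Section 5], namely convex combinations of kernel classifiers of norm at most $R$.
- $q=2+2\ln m$, $p=q/(q-1)$ and $A=e(q-1)=O(\ln m)$. We put $\|f\|_p=(\sum_i\|f_i\|^p)^{1/p}$.

Each of our algorithms stores a subsequence $S$ of its mistakes. Given $\eta>0$, the *reference classifier* $c_S$ is the minimizer of

$$F_S(f)=\frac A2\|f\|_p^2+\eta\sum_{(x,y)\in S}\ell(f(x),y),$$

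and $V_S$ is the minimum value. Each component of $c_S$ lies in the span of the stored examples, so this is a finite-dimensional convex program. We assume throughout that convex programs are solved exactly. We have $c_\emptyset=0$ and $V_\emptyset=0$, and for every $f$,

$$V_S\le\eta\,W(f),\qquad\text{where}\quad W(f)=L(f)+\frac{A\|f\|^2}{2\eta}.\tag{1}$$

**Lemma 1** *(i) If $S\subseteq S'$, then $\|c_{S'}-c_S\|^2\le2(V_{S'}-V_S)$.*

*(ii) If $S'$ is obtained by adding one example $(x,y)$ with $yc_S(x)\le\varepsilon$, then $V_{S'}-V_S\ge\eta(1-\varepsilon-\eta/2)$.*

*Proof.* For $1<p\le2$, half the squared norm of $L_p$ is $(p-1)$-strongly convex [2]. Finite-dimensional Hilbert spaces embed isometrically in $L_p$, so the same holds for $\frac12\|f\|_p^2$. Since $\|f\|^2\le m^{2/q}\|f\|_p^2\le e\|f\|_p^2$ and $A(p-1)=e$, the function $F_S$ is $1$-strongly convex with respect to $\|\cdot\|$.

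Put $r=\|c_{S'}-c_S\|$. Then $F_S(c_{S'})\ge V_S+r^2/2$. The additional losses in $F_{S'}$ are nonnegative, which gives (i). In case (ii) the additional term is at least $\eta(1-\varepsilon-r)$, and $r^2/2-\eta r\ge-\eta^2/2$. ∎

Part (i) holds however many examples separate $S$ from $S'$. In $n$ steps of bounded progress, the reference classifier therefore moves a distance of only $O(\sqrt n)$.

## 4 Deterministic Approaches

A deterministic learner can copy the reference classifier, $b$ components at a time. We describe this with a queue of *operations*, each of which changes one term. A mistake made when the queue is empty opens a new *epoch*.

---
**Algorithm 1** Deterministic copying

**INPUT:** kernels; budget $b$

**Initialization:** $S=\emptyset$, $\eta=1$, empty queue

**for** $t=1,\dots,T$: predict $\hat y_t$ and receive $y_t$. **If** $\hat y_t\ne y_t$:

1. If the queue is empty, add $(x_t,y_t)$ to $S$ and enqueue the $m$ operations $h_i\leftarrow(c_S)_i$.
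2. Execute the first $b$ operations, or all of them if fewer remain.

---

**Theorem 2** *For every sequence and every $f$, Algorithm 1 satisfies*

$$M\le\lceil m/b\rceil\big(2L(f)+A\|f\|^2\big).$$

Thus a bound linear in $m$ needs no randomization. On separable data, no deterministic learner improves on it by more than a factor $O(\ln m)$.

**Theorem 3** *For every $m$ there are $m$ kernels with the following property. For every $R\ge1$ and every deterministic $b$-update learner, there is an $R$-separable sequence of length $\lceil m\lfloor R^2\rfloor/b\rceil$ on which every prediction is wrong. The separator uses only one kernel.*

**Remark** The proof also applies to stochastic learners if the adversary is shown the classifiers themselves. Any analysis that avoids the factor $m$ must use the fact that the adversary sees only predictions.

## 5 Stochastic Approaches

### 5.1 Layered Sampling Approach (LSA)

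A sample of about $R^2$ components approximates a classifier of norm $R$ to constant accuracy. Redrawing such a sample after each of about $R^2$ steps would cost about $R^4$ changes. We instead write the reference classifier as a sum of increments over dyadic intervals and sample each increment once.

Fix $K>0$. The *layer* built from $v\in\prod_i\mathcal H_i$ consists of the following objects.

- Its radius is $\rho=\|v\|$, its distribution is $u_i=\|v_i\|/\rho$, and its directions are $e_i=v_i/\|v_i\|$. We take $e_i=0$ if $v_i=0$, and $u$ uniform if $v=0$.
- For a probability vector $w$, let $E(w)=\rho(w_1e_1,\dots,w_me_m)$. Thus $E(u)=v$.
- Its *sample* consists of $k=\lfloor K\rho^2\rfloor$ independent indices drawn from $u$. A drawn index $i$ gives an *atom* $(\rho/k)e_i\in\mathcal H_i$. The sum of the atoms is $\hat v=E(\hat u)$, where $\hat u$ is the empirical distribution. If $k=0$, then $\hat v=0$.
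- Its *estimate* is $\tilde v=E(g)$, where initially $g=u$. Only the algorithm of Section 5.2 ever changes $g$.

Epoch $n$ builds one layer, whose objects we denote by $v^n,\rho_n,k_n$, and so on. Let $n'$ be $n$ minus the largest power of two dividing $n$. The layers *live* after epoch $n$ are those in $J(n)$, where

$$J(0)=\emptyset,\qquad J(n)=J(n')\cup\{n\}.$$

We have $J(n')\subseteq J(s)$ for $n'\le s\le n$, and $|J(n)|\le H$ for $n<2^H$.

---
**Algorithm 2** LSA

**INPUT:** kernels; budget $b$; parameters $\eta,K,H$

**Initialization:** $S=\emptyset$, $n=0$, empty queue

**for** $t=1,\dots,T$: predict $\hat y_t$ and receive $y_t$. **If** $\hat y_t\ne y_t$:

1. If the queue is empty and $n<2^H-1$, increase $n$ by one and do the following.
   - (a) Add $(x_t,y_t)$ to $S$.
   - (b) Build layer $n$ from $v^n=c_S-\sum_{a\in J(n')}\tilde v^a$.
   - (c) Enqueue one subtraction for each atom of the layers in $J(n-1)\setminus J(n')$, and one addition for each atom of layer $n$.
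2. Execute the first $b$ operations, or all of them if fewer remain.

---

From now on, $\delta\in(0,1)$, $H$ is an integer with $1\le H\le\log_2(2T)$, and

$$\lambda=\ln\frac{2T(H+1)}{\delta}.$$

We call $H$ *sufficient for $f$* if $2^H>\min\{T,\,2W(f)+1\}$. The choice $H=\lfloor\log_2T\rfloor+1$ is sufficient for every $f$.

**Theorem 4** *Let $0<\varepsilon\le1/6$. Run Algorithm 2 with $K=32H\lambda/\varepsilon^2$ and $\eta=\min\{\varepsilon,\varepsilon b/(8KH)\}$ against an oblivious adversary. With probability at least $1-\delta$, every $f$ for which $H$ is sufficient satisfies*

$$M\le(1+3\varepsilon)\left(L(f)+\frac{A\|f\|^2}{2}\max\left\{\frac1\varepsilon,\ \frac{256H^2\lambda}{\varepsilon^3b}\right\}\right).$$

**Remark** For $b=1$, fixed $\varepsilon$ and $\|f\|\le R$, the bound is $(1+3\varepsilon)L(f)+O(R^2H^2\lambda\ln m)$. Relative to [15, Theorem 10], the factor $m\sqrt T$ becomes polylogarithmic, while the coefficient of $L(f)$ rises from $1$ to $1+3\varepsilon$. Algorithm 2 does not use the offset. With $\kappa_i(x,x')=x_ix'_i$ on $[-1,1]^m$, it attains Winnow's margin bound up to logarithmic factors while changing one weight per mistake.

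### 5.2 Corrected Sampling Approach (CSA)

An adaptive adversary can exploit Algorithm 2 in two ways. It can probe a partly installed classifier, which we prevent by raising the offset while the queue is nonempty. It can also find an example that the reference classifier handles well and the sample misclassifies. Storing such an example need not make progress.

In the second case we record what the example reveals about the sample. Each layer has a polytope $P$ known to contain $\hat u$. Initially $P$ is the set of all distributions on the support of $u$. The vector $g$ is the point of $P$ closest to $u$ in relative entropy. Since step (b) subtracts the estimates, the next layer cancels the bias that has been found.

---
**Algorithm 3** CSA

Run Algorithm 2 with a further parameter $\varepsilon$ and two changes.

*Replace step (a) by:* If $y_tc_S(x_t)\le\varepsilon$, add $(x_t,y_t)$ to $S$. Otherwise, take the first layer in $J(n-1)$ with $y_t(\tilde v-\hat v)(x_t)>\varepsilon/H$ and *correct* it:

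$$P\leftarrow\{w\in P:\ y_tE(w)(x_t)\le y_t\tilde v(x_t)-\varepsilon/H\},$$

$$g\leftarrow\arg\min_{w\in P}\mathrm{KL}(w\|u),\qquad\tilde v\leftarrow E(g).$$

*Extend step (c) by:* Put the operation $h_0\leftarrow\rho_n+\sum_{a\in J(n-1)}\rho_a$ at the front of the queue, and $h_0\leftarrow0$ at its end.

---

We check that corrections are well defined when $K\ge H^2/\varepsilon^2$. By step (b), the live estimates sum to $c_S$. When the queue is empty, the learner predicts with the sum of the live $\hat v$. A mistake with $y_tc_S(x_t)>\varepsilon$ therefore gives $\sum y_t(\tilde v-\hat v)(x_t)>\varepsilon$, so the required layer exists. It has $k\ge1$, because $k=0$ implies $\|\tilde v-\hat v\|\le\rho<K^{-1/2}\le\varepsilon/H$. Finally, $\hat u$ satisfies the new constraint and remains in $P$.

**Theorem 5** *Run Algorithm 3 with $\varepsilon=1/8$, $\eta=1/4$ and $K=2048H^2\lambda$ against an adaptive adversary. With probability at least $1-\delta$, every $f$ for which $H$ is sufficient satisfies*

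$$M\le\left(2+\frac{4200H^3\lambda}{b}\right)\big(L(f)+2A\|f\|^2\big).$$

**Remark** Once $b\ge H^3\lambda$, the bound is $O(L+R^2\ln m)$, the same order as for updating all classifiers. An epoch is more expensive than a step of the algorithms in [15], since it evaluates all kernels and solves a convex program. On $R$-separable data, however, the proof gives only $O(R^2\ln m)$ epochs and $O(H^3\lambda R^2\ln m)$ atoms. Every other round evaluates only the kernels that hold an atom.

### 5.3 A Lower Bound

The factor $\ln T$ enters both theorems through a union bound. It is nevertheless necessary.

**Theorem 6** *Let $m\ge4$, $R\ge4$ and $T\ge2R^2$. Put $n=\lfloor R^2/16\rfloor$ and $j=\min\{\lfloor m/4\rfloor,\lfloor\log_{32}(T/n)\rfloor\}$. There are $m$ kernels such that, for every stochastic $b$-update learner, some fixed $R$-separable sequence of length $T$ gives*

$$\mathrm E[M]\ge\frac n2\left\lceil\frac jb\right\rceil.$$

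**Corollary 7** *Let $m\ge4$, $R\ge4$ and $T\ge R^4$. For the worst pool of $m$ kernels, the minimax expected number of mistakes of $b$-update learners on $R$-separable sequences lies between $\Omega(B)$ and $O(B\ln m\,\ln^3(R\ln m))$, where*

$$B=R^2\left(1+\frac{\min\{m,\ln T\}}b\right).$$

*This holds for both oblivious and adaptive adversaries.*

*Proof.* Since $T/n\ge\sqrt T$, Theorem 6 has $j=\Omega(\min\{m,\ln T\})$, which gives the lower bound. If $m\le\ln T$, the upper bound follows from Theorem 2. Otherwise, apply Theorem 5 with $\delta=1/T$ and the smallest $H$ such that $2^H>\min\{T,4AR^2+1\}$. Then $H=O(\ln(R\ln m))$ and $\lambda=O(\ln T)$. The failure event adds at most one expected mistake. ∎

## 6 Conclusions

Up to logarithms of $m$ and $R$, changing one kernel classifier per mistake costs a deterministic learner a factor $m$ and a stochastic learner a factor $\min\{m,\ln T\}$. Adaptive adversaries do not change this conclusion. The exact logarithmic factors in Corollary 7 remain open. We also do not know whether Theorem 5 holds for $b=1$ without an offset, or with a constant coefficient on the hinge loss.

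## Appendix

### Proof of Theorem 2

*Proof.* When the queue is empty, the learner predicts with $c_S$. Each stored example therefore has $yc_S(x)\le0$ and raises $V_S$ by at least $1/2$, by Lemma 1(ii). By (1), there are at most $2L(f)+A\|f\|^2$ epochs. Each contains at most $\lceil m/b\rceil$ mistakes. ∎

### Proof of Theorem 3

*Proof.* Let $\mathcal X$ be the product of $m$ unit balls of $\ell_2$, and let $\kappa_i(x,x')=\langle x_i,x'_i\rangle$. Identify $\mathcal H_i$ with $\ell_2$. For each $i$, the adversary keeps an orthonormal list whose last vector $z_i$ is orthogonal to $h_i$. Each list starts with one vector. Whenever $h_i$ is replaced, the adversary appends a unit vector orthogonal to the list and to the new $h_i$.

In each round it presents $y=-\operatorname{sign}(h_0)$ and $x=y(z_1,\dots,z_m)$. All the outputs $h_i(x)$ vanish, so the learner errs.

Before the last round, fewer than $m\lfloor R^2\rfloor$ replacements have occurred. Hence some list, say the $i$th, has at most $\lfloor R^2\rfloor$ vectors in that round. Their sum $f_i$ has norm at most $R$ and satisfies $yf_i(x)=1$ on every example. ∎

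### A Bound on the Number of Operations

In a run of Algorithm 2 or 3, let $N$ be the number of epochs and $Q$ the number of corrections. Let $U$ be the number of additions and subtractions of atoms enqueued, and $V$ the final value of $V_S$. Define

$$G=\sum_{a=1}^N\rho_a^2\,\mathrm{KL}(g^a\|u^a),$$

where a layer that is no longer live keeps its last $g^a$. For Algorithm 2, $G=Q=0$.

We use the Pythagorean inequality for relative entropy [6]. If $g$ minimizes $\mathrm{KL}(\cdot\|u)$ over a closed convex set $P$ of distributions on the support of $u$, then

$$\mathrm{KL}(w\|u)\ge\mathrm{KL}(w\|g)+\mathrm{KL}(g\|u)\qquad\text{for all }w\in P.\tag{2}$$

**Lemma 8** *Every run satisfies $Q\le2H^2G/\varepsilon^2$ and $U\le8KH(V+HG)$.*

*Proof.* Let $g$ and $g^+$ be an earlier and a later value in one layer. Its polytope only shrinks, so (2) and Pinsker's inequality give

$$\|E(g^+)-E(g)\|^2\le\rho^2\|g^+-g\|_1^2\le2\rho^2\big(\mathrm{KL}(g^+\|u)-\mathrm{KL}(g\|u)\big).\tag{3}$$

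In particular, each term of $G$ is nondecreasing in time. A correction changes $\tilde v(x_t)$ by at least $\varepsilon/H$, so it raises $G$ by at least $\varepsilon^2/(2H^2)$. This proves the first claim.

Let $c_n,V_n,G_n,\tilde v^a_n$ denote the values after step (b) of epoch $n$, with $c_0=0$ and $V_0=G_0=0$. Since $c_{n'}=\sum_{a\in J(n')}\tilde v^a_{n'}$, we have

$$v^n=(c_n-c_{n'})-\sum_{a\in J(n')}\big(\tilde v^a_n-\tilde v^a_{n'}\big).$$

The Cauchy–Schwarz inequality, Lemma 1(i) and (3) now give

$$\rho_n^2\le2\|c_n-c_{n'}\|^2+2H\sum_{a\in J(n')}\|\tilde v^a_n-\tilde v^a_{n'}\|^2\le4(V_n-V_{n'})+4H(G_n-G_{n'}).$$

The length $n-n'$ takes at most $H$ values, and the intervals $(n',n]$ of any one length are disjoint. Therefore $\sum_n\rho_n^2\le4H(V+HG)$. Layer $n$ has at most $K\rho_n^2$ atoms, and each is enqueued at most twice. This proves the second claim. ∎

An epoch that enqueues $s$ operations contains at most $1+s/b$ mistakes. Suppose that $N\le2W(f)$ and that $H$ is sufficient for $f$. Then either $N<2^H-1$ or $T\le2^H-1$, so the test $n<2^H-1$ never blocks a new epoch. Every mistake then belongs to an epoch, and

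$$M\le N+\frac Ub\quad\text{(Algorithm 2)},\qquad M\le N+\frac{U+2N}b\quad\text{(Algorithm 3)}.\tag{4}$$

### Proof of Theorem 4

*Proof.* Fix $t\le T$. Put $\xi_a=y_t(v^a-\hat v^a)(x_t)$ if epoch $a$ occurs and $k_a\ge1$, and $\xi_a=0$ otherwise. Since the sequence is fixed, the earlier samples determine whether epoch $a$ occurs, and they determine $v^a$.

Condition on those samples. Then $\xi_a$ is either zero or the average of $k_a\ge K\rho_a^2/2$ independent centered variables, each lying in an interval of length $2\rho_a$. By Hoeffding's lemma, the conditional expectation of $e^{s\xi_a}$ is at most $e^{s^2/K}$.

For fixed $n<2^H$, the set $J(n)$ is not random and has at most $H$ elements. Successive conditioning and Markov's inequality with $s=K\varepsilon/(4H)$ give

$$\Pr\Big(\sum_{a\in J(n)}\xi_a>\frac\varepsilon2\Big)\le\exp\Big(-\frac{K\varepsilon^2}{16H}\Big)=e^{-2\lambda}.$$

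There are at most $T^2$ relevant pairs $(n,t)$, so with probability at least $1-\delta$ none of these events occurs. Assume this from now on.

Since $H\le2\lambda$, we have $K\ge16H^2/\varepsilon^2$. The live layers with $k_a=0$ thus have total radius at most $H/\sqrt K\le\varepsilon/4$. Every example that opens an epoch has $y_t\sum_a\hat v^a(x_t)\le0$, where the sum runs over the live layers. Hence it has $y_tc_S(x_t)\le\varepsilon$.

Lemma 1(ii), (1) and $\eta\le\varepsilon\le1/6$ yield

$$N\le\frac{W(f)}{1-3\varepsilon/2}\le(1+2\varepsilon)W(f).$$

By Lemma 8, $U/b\le8KH\eta W(f)/b\le\varepsilon W(f)$. Now (4) gives $M\le(1+3\varepsilon)W(f)$, and substituting $\eta$ completes the proof. ∎

### Proof of Theorem 5

*Proof.* Condition on the adversary's own random choices, so that it is deterministic. The *record* of the first $n$ epochs lists, for each of them, its opening round and its action. The action is either to store the example or to correct a specified live layer. There are at most $(T(H+1))^n$ records of length $n$.

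*A record determines the run, apart from the samples.* More precisely, up to the opening round of epoch $n$ inclusive, it determines the examples, the predictions, $S$, the queue length, and $v,\rho,u,k,P,g$ for every layer. We argue by induction over rounds.

The earlier predictions determine $(x_t,y_t)$. If the queue is nonempty, the offset is at least the total norm of the installed atoms, so $\hat y_t=+1$. If the queue is empty, then $\hat y_t=-y_t$ when $t$ is a listed round, and $\hat y_t=y_t$ otherwise. Given the action, the formulas for $S$, $P$, $g$ and the new $v$ do not involve any sample. The number of operations enqueued depends only on the sample sizes. This completes the induction.

*Records with large corrections are unlikely.* Fix a record $\tau$ of length $n$ that has positive probability. It determines

$$I(\tau)=\sum_{a=1}^nk_a\,\mathrm{KL}(g^a\|u^a),$$

with each $g^a$ taken at epoch $n$. Let $\omega=(\omega^1,\dots,\omega^n)$, with $\omega^a\in\{1,\dots,m\}^{k_a}$, be samples that produce $\tau$. For $k_a\ge1$ we have $\hat u^a\in P^a$, so (2) gives

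$$\sum_{i\in\omega^a}\ln\frac{g^a_i}{u^a_i}=k_a\big(\mathrm{KL}(\hat u^a\|u^a)-\mathrm{KL}(\hat u^a\|g^a)\big)\ge k_a\,\mathrm{KL}(g^a\|u^a).$$

Here indices are counted with multiplicity. Summing over the samples that produce $\tau$, we obtain

$$\Pr(\tau)=\sum_\omega\prod_a\prod_{i\in\omega^a}u^a_i\le e^{-I(\tau)}\sum_\omega\prod_a\prod_{i\in\omega^a}g^a_i\le e^{-I(\tau)}.$$

The last step holds because the $g^a$ are probability vectors fixed by $\tau$.

The probability that, for some $n$, the record of length $n$ has $I(\tau)>n\lambda$ is therefore at most

$$\sum_{n\ge1}(T(H+1))^ne^{-n\lambda}=\sum_{n\ge1}(\delta/2)^n\le\delta.$$

Assume that this does not happen. Layers with $k_a=0$ are never corrected, and the others have $\rho_a^2\le2k_a/K$. Hence

$$G\le\frac{2N\lambda}K=\frac N{1024H^2}.$$

*Counting mistakes.* Write $W=W(f)=L(f)+2A\|f\|^2$. Lemma 8 gives $Q\le128H^2G\le N/8$. Each of the other $N-Q$ epochs raises $V_S$ by at least $3\eta/4$, by Lemma 1(ii). Thus $N-Q\le4W/3$ by (1), and $N\le32W/21\le2W$.

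Using $V\le W/4$ in Lemma 8, we also get

$$U\le4096H^3\lambda W+16H^2\lambda N.$$

Finally, (4) and $\lambda\ge1$ give

$$M\le2W+\frac{4096H^3\lambda+32H^2\lambda+4}{b}\,W\le\Big(2+\frac{4200H^3\lambda}b\Big)W.\qquad∎$$

### Proof of Theorem 6

*Proof.* Use the kernels from the proof of Theorem 3. Fix orthonormal vectors $z_1,\dots,z_n$ and draw independent uniform signs $\sigma_1,\dots,\sigma_n$. The assumptions ensure $j\ge1$. For a set $C\subseteq\{1,\dots,4j\}$ of size $j$, let $x^{s,C}$ have component $\sigma_sz_s$ at every $i\in C$ and zero elsewhere.

The sequence has $n$ phases. Phase $s$ consists of $j$ passes, and each pass presents $(x^{s,C},+1)$ and $(-x^{s,C},-1)$ for every $C$. The total length is $2nj\binom{4j}j\le n\,32^j\le T$. We fill any remaining rounds by repeating an example.

Put $f_i=\frac1j\sum_s\sigma_sz_s$ for $i\le4j$, and $f_i=0$ otherwise. Then $\|f\|=4\sqrt n\le R$, and $yf(x)=1$ on every example.

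At the start of phase $s$, the classifiers are independent of $\sigma_s$. With probability at least $1/2$, at least $2j$ of the indices $i\le4j$ therefore satisfy $\sigma_s\langle h_i,z_s\rangle\le0$. We claim that the phase then contains at least $j/b$ mistakes.

Suppose it contains fewer. Then fewer than $j$ classifiers are replaced, so some set $C$ of $j$ such indices is untouched throughout the phase. For this set, $\theta=\sum_{i=1}^mh_i(x^{s,C})\le0$. A pass without mistakes leaves $h_0$ unchanged. It requires both $h_0+\theta\ge0$ and $h_0-\theta<0$, which together imply $\theta>0$. So each of the $j$ passes contains a mistake, a contradiction.

The expected number of mistakes is thus at least $\frac n2\lceil j/b\rceil$. Some fixed choice of the signs attains at least this average. ∎
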